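\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\title{Multi Type Equilibria in Many Agent Games:\\
A Sharp Square Root Law for Weakly Coupled Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi type mean field reinforcement learning divides a population of $N$ agents
into a few types with a common behaviour. We ask when such a population can be
near a Nash equilibrium, given that every agent may have its own reward function.
We work with stationary policies in discounted stochastic games with bounded
rewards, with the states, actions and discount factor fixed. If no agent can
change another agent's reward, or the transition law, by more than $\lambda$,
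then there is an $\epsilon$-Nash equilibrium with
$O((1+\lambda\sqrt N/\epsilon)^d)$ types, where $d$ is the number of parameters
of a policy. For $\lambda\le\min\{\epsilon,N^{-1/2}\}$ this is tight, up to the
trivial cap of $N$ types. In particular, Lipschitz games with a fixed number of
actions have pure $O(\lambda\sqrt N)$-equilibria. This closes the $\sqrt{\log N}$
gap between the upper and lower bounds of Azrieli and Shmaya. Without any bound
on influence, $O((\epsilon\eta)^{-d})$ types suffice for all but an $\eta$
fraction of the agents, while every agent is within $\epsilon$ of a best response.
These are existence results. The main tool is a lattice fixed point lemma that
extends Spencer's discrepancy theorem to nonlinear maps.
\end{abstract}

\section{Introduction}

Multiagent reinforcement learning (MARL) with many agents relies on treating
agents alike. Mean field reinforcement learning replaces the other agents by one
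mean action \cite{yang}. Ganapathi Subramanian, Poupart, Taylor and Hegde
\cite{mtmf} observed that this fails for diverse populations, and introduced
\emph{types}: groups of agents with similar strategies, each summarized by its
own mean action. Their error bounds depend on how far agents deviate from their
type. Later guarantees assume exact symmetry within each type \cite{hhk}, or pay
a bias that measures the asymmetry of the game \cite{yardim}. This leaves a prior
question. If the game has no symmetry at all, is there an approximate equilibrium
in which the agents fall into a small number of types?

The standard approach is to take an exact equilibrium and round it at random. A
union bound over the agents then costs a logarithm. In normal form games with $m$
actions, Babichenko, Barman and Peretz \cite{bbp} obtain $\epsilon$-Nash
equilibria whose probabilities are multiples of $1/k$, with $k=O(\log mN)$ for
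fixed $\epsilon$. Arieli and Babichenko \cite{ab} make $k$ constant by allowing a
small fraction of the agents to have large regret. They ask whether this
allowance can be dropped, and show that in general rounding to adjacent grid
points cannot achieve it. When each agent has influence at most $\lambda$ on the
others, Azrieli and Shmaya \cite{as} obtain a pure $\epsilon$-equilibrium with
$\epsilon=\lambda\sqrt{8N\log(2mN)}$, and show that $\epsilon$ of order
$\lambda\sqrt N$ is necessary. For \emph{linear} functions, such a logarithm is
removed by Spencer's theorem \cite{spencer}. For general Lipschitz functions, the
bounds that we know of retain it, both in games \cite{as,gk1} and in non-additive
discrepancy \cite{df,hmms}.

In this paper, we remove the logarithm. Let $d$ be the number of parameters of a
stationary policy, and regard the states, actions and discount factor as fixed.
We consider two kinds of environments. In \emph{weakly coupled} games, where
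influence is at most $\lambda$, Theorem~\ref{thm:upper} gives an $\epsilon$-Nash
equilibrium with $O((1+\lambda\sqrt N/\epsilon)^d)$ types. The number of types is
therefore bounded for influence as large as $O(N^{-1/2})$, far above the usual
mean field scale of $1/N$. Theorem~\ref{thm:lower} gives a matching lower bound,
capped at $N$, when $\lambda\le\min\{\epsilon,N^{-1/2}\}$. In \emph{arbitrary}
games, Theorem~\ref{thm:general} shows that boundedly many types cover any
prescribed fraction $1-\eta$ of the agents. Unlike in \cite{ab}, no agent has
large regret: the exceptional agents simply use policies of their own.

Neither upper bound rounds an equilibrium. Instead, we associate with the game an
operator that has a kernel for a dimension counting reason, and we read off a
multi type equilibrium from that fact.

\section{Background}

\textbf{Stochastic Games}: There are $N$ agents, a finite state set $\cS$, and
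actions $\{1,\dots,m\}$ for each agent, where $m\ge2$. A joint action $\mathbf a$
in state $s$ gives agent $j$ the reward $r^j(s,\mathbf a)\in[0,1]$, and the next
state has law $P(\cdot|s,\mathbf a)$. The discount factor is $\gamma\in[0,1)$. For
a profile $\pi$ of stationary policies, the normalized value and $Q$ functions are
\begin{align*}
v^j_\pi(s)&=(1-\gamma)\E\Big[\sum_{t\ge0}\gamma^t r^j(s_t,\mathbf a_t)\,\Big|\,s_0=s\Big],\\
Q^j_\pi(s,a^j)&=\E_{\mathbf a^{-j}\sim\pi^{-j}(s)}\Big[(1-\gamma)r^j(s,\mathbf a)
 +\gamma\sum_{s'}P(s'|s,\mathbf a)\,v^j_\pi(s')\Big].
\end{align*}
Both take values in $[0,1]$. The profile is an \emph{$\epsilon$-Nash equilibrium}
if no agent can raise its value at any state by more than $\epsilon$ by changing
its own policy. All equilibria below are stationary, while deviations may depend
on the history. Normal form games are the case $|\cS|=1$, $\gamma=0$.

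\medskip\noindent
\textbf{Types}: A profile \emph{has $M$ types} if it contains $M$ distinct
policies. Members of a type share a policy, as the members of a group share a
network in the experiments of \cite{mtmf}. They need not have similar rewards or
similar effects on others. A policy has $d=|\cS|(m-1)$ free parameters.

\medskip\noindent
\textbf{Matrices}: We write $\|D\|$ for the Euclidean operator norm and
$[D,D']=DD'-D'D$. A real function on a finite set is identified with a diagonal
matrix.

\section{Many Agent Games and Types}

We describe policies by coins. In state $s$, agent $j$ tosses independent coins
with biases $x_{j,s,1},\dots,x_{j,s,m-1}$. It plays the index of the first coin
that lands heads, and plays $m$ if there is none. A profile is then a point
$x\in[0,1]^n$ with $n=dN$. For the coin $i=(j,s,l)$, let
\begin{equation}\label{eq:G}
G_i(x)=Q^j_x(s,l)-\max_{l'>l}Q^j_x(s,l').
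\end{equation}
We call $x$ \emph{$\delta$-stable} if, for every $i$, we have $G_i(x)\le\delta$
when $x_i<1$ and $G_i(x)\ge-\delta$ when $x_i>0$.

\begin{lemma}\label{lem:stable}
A $\delta$-stable profile is an $\epsilon$-Nash equilibrium for
$\epsilon=(m-1)\delta/(1-\gamma)$.
\end{lemma}

\begin{proof}
Fix $j$ and $s$, and let $U_l=\max_{l'\ge l}Q^j_x(s,l')$. Suppose that action $l$
has positive probability. Each coin $l'<l$ has bias below $1$, so
$U_{l'}\le U_{l'+1}+\delta$. If $l<m$, coin $l$ has positive bias, so
$U_l\le Q^j_x(s,l)+\delta$. In all cases $U_1\le Q^j_x(s,l)+(m-1)\delta$. Hence
the Bellman optimality operator $T$ of agent $j$ satisfies
$Tv^j_x\le v^j_x+(m-1)\delta$. Iterating $T$ gives the claim.
\end{proof}

\subsection{Types under Weak Coupling}

We state one assumption and two lemmas before the main theorem.

\medskip\noindent
\textbf{Assumption 1}: If $\mathbf a$ and $\mathbf b$ differ only in the action
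of one agent, then in every state $s$ we have
$|r^j(s,\mathbf a)-r^j(s,\mathbf b)|\le\lambda$ for every other agent $j$, and
$P(\cdot|s,\mathbf a)$ and $P(\cdot|s,\mathbf b)$ are within $\lambda$ in total
variation.

\medskip
An agent's effect on its own reward is unrestricted, and no additive
decomposition is assumed. The first lemma is a standard form of Bernstein's
inequality.

\begin{lemma}\label{lem:bernstein}
Let $D$ be a real matrix and $y$ a real function on its index set. If
$|y(c)-y(c')|\le\delta$ whenever $D(c,c')\ne0$, then $\|[y,D]\|\le\delta\|D\|$.
\end{lemma}

\begin{proof}
For real unit vectors $v,w$, the function
$f(t)=v^\top e^{\mathrm{i}ty}De^{-\mathrm{i}ty}w$ is an exponential sum with
frequencies in $[-\delta,\delta]$, and $|f|\le\|D\|$ on $\R$. Bernstein's
inequality \cite[Chapter 11]{boas} says that
$\sup_\R|f'|\le\delta\sup_\R|f|$ for such a function. Finally,
$f'(0)=\mathrm{i}\,v^\top[y,D]w$.
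\end{proof}

The second lemma is the main step of the paper.

\begin{lemma}\label{lem:lattice}
Let $X=\prod_{i=1}^n\{0,\dots,k_i\}$ with all $k_i\ge1$. Suppose that
$G:X\to\R^n$ satisfies $\|G(x)-G(x')\|_\infty\le\ell$ whenever $\|x-x'\|_1=1$.
Then there is $x\in X$ such that, for every $i$,
\[
G_i(x)\le31\,\ell\sqrt n\ \text{ if }x_i<k_i,
\qquad
G_i(x)\ge-31\,\ell\sqrt n\ \text{ if }x_i>0.
\]
\end{lemma}

The proof matches the cells of the grid along directions of large gain, as in
discrete Morse theory \cite{forman}. The matchings are given anticommuting signs,
as in Huang's proof of the sensitivity conjecture \cite{huang}. They are combined
with barrier weights of the kind used in \cite{bss,pv}. If there were no
solution, the resulting matrix would be both singular and invertible.

\begin{proof}
If $\ell=0$, then $G$ is constant and a corner of $X$ works. Otherwise rescale so
that $\ell=1/20$, and put $Y=\sqrt{2n}$.

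\emph{Step 1: signed matchings.} Let $\Omega=\prod_i\{0,\dots,2k_i\}$. For
$c\in\Omega$, write $G(c)$ for $G(\lfloor c/2\rfloor)$. This still changes by at
most $\ell$ between neighbours. A \emph{move} is a pair $p=(i,\sigma)$ with
$\sigma=\pm1$, so there are $2n$ moves. The move $(i,+1)$ swaps the values
$0\leftrightarrow1,\ 2\leftrightarrow3,\dots$ of coordinate $i$, and is
\emph{available} unless $c_i=2k_i$. The move $(i,-1)$ swaps
$1\leftrightarrow2,\ 3\leftrightarrow4,\dots$, and is available unless $c_i=0$.
Write $c^p$ for the result of an available move. Each edge of $\Omega$ belongs to
exactly one move. Define a symmetric matrix by
\[
\Gamma_p(c,c^p)=(-1)^{c_1+\dots+c_{i-1}}\quad\text{if $p=(i,\sigma)$ is available at $c$},
\]
with all other entries zero. Then $\Gamma_p^2$ is the indicator that $p$ is
available. If $p$ and $q$ act on different coordinates, then
$\Gamma_p\Gamma_q=-\Gamma_q\Gamma_p$, since the move in the earlier coordinate
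reverses the sign of the other.

Define the \emph{gain} $g_p(c)=\max\{\sigma G_i(c),0\}$ if $p=(i,\sigma)$ is
available at $c$, and $g_p(c)=0$ otherwise. We have
$Y+2\ell=\ell(20\sqrt{2n}+2)\le31\ell\sqrt n$. So if all gains at some $c$ are at
most $Y+2\ell$, then $x=\lfloor c/2\rfloor$ proves the lemma. Assume for a
contradiction that
\begin{equation}\label{eq:contra}
\max_p g_p(c)>Y+2\ell\qquad\text{for every }c\in\Omega .
\end{equation}

Call an edge $\{c,c^p\}$ with $p=(i,\sigma)$ \emph{open} if $\sigma G_i\ge0$ at
both ends. Along an open edge, every gain changes by at most $\ell$. Indeed, the
move $(i,-\sigma)$ has gain zero at both ends, and every other move has the same
availability at both ends.

\emph{Step 2: weights.} Let $u(c)$ be the number $u>\max_pg_p(c)$ for which
\[
\sum_p\Big(\frac1{u-g_p(c)}-\frac1Y\Big)_+^2=1 .
\]
It exists and is unique, since the sum decreases continuously from $\infty$ to
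$0$, strictly while it is positive. The solution is nondecreasing in each gain,
and adding a constant to all gains adds that constant to it. Hence $u$ changes by
at most $\ell$ along an open edge. Define the following functions on $\Omega$:
\[
y_p=u-g_p,\qquad b_p=\frac1{y_p},\qquad h_p=\frac1{\max\{y_p,Y\}},\qquad
\beta_p=b_p-h_p=\Big(b_p-\frac1Y\Big)_+ .
\]
Since $\sum_ph_p^2\le2n/Y^2=1$, at every point
\begin{equation}\label{eq:norms}
\sum_p\beta_p^2=1,\qquad\sum_pb_p^2\le4 .
\end{equation}
For an open edge $\{c,c'\}$ and any move $q$,
\begin{equation}\label{eq:edge}
|y_q(c)-y_q(c')|\le2\ell,\qquad
|h_q(c)-h_q(c')|\le\frac{2\ell}{Y^2}=\frac\ell n,\qquad
b_q(c')\le1.2\,b_q(c).
\end{equation}
The last bound follows from $|b_q(c')-b_q(c)|\le2\ell\,b_q(c)b_q(c')$ and
$b_q\le2$. Also, $\beta_p(c)>0$ means that $g_p(c)>u(c)-Y$, so
\eqref{eq:contra} gives
\begin{equation}\label{eq:active}
\beta_p(c)>0\ \Longrightarrow\ g_p(c)>2\ell .
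\end{equation}
In that case $p$ is available, the edge $\{c,c^p\}$ is open, and the opposite
move has weight zero at $c$.

\emph{Step 3: a singular matrix.} Let $D=\sum_p\beta_p\Gamma_p$. Its nonzero
entries lie on open edges. It maps functions supported on points with even
coordinate sum to functions supported on points with odd coordinate sum, and
conversely. As $|\Omega|$ is odd, these two spaces have different dimensions.
Therefore $D$ is singular.

\emph{Step 4: its square.} We have
\begin{equation}\label{eq:square}
D^2=\sum_{p,q}\beta_q\beta_p\Gamma_p\Gamma_q+\sum_q[D,\beta_q]\Gamma_q
   =I+\sum_q[D,\beta_q]\Gamma_q .
\end{equation}
In the double sum, terms from different coordinates cancel in pairs, terms from
opposite moves vanish, and terms with $p=q$ add up to $I$ by \eqref{eq:norms} and
\eqref{eq:active}.

The $(c,c')$ entry of $[D,\beta_q]$ is $D(c,c')(\beta_q(c')-\beta_q(c))$. If it is
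nonzero, then $\{c,c'\}$ is open and $g_q>2\ell$ at one of its ends. So
$g_q(c')>\ell$, and the edge $\{c',(c')^q\}$ exists and is open. In the last sum of
\eqref{eq:square} we may therefore replace $\Gamma_q$ by its restriction
$\tilde\Gamma_q$ to open edges. Because $b_q=y_q^{-1}$,
\[
[D,\beta_q]=b_q\,[y_q,D]\,b_q+[h_q,D].
\]
Lemma~\ref{lem:bernstein} and \eqref{eq:edge} give $\|[y_q,D]\|\le2\ell\|D\|$ and
$\|[h_q,D]\|\le(\ell/n)\|D\|$. The last bound in \eqref{eq:edge} gives
$\|b_q\tilde\Gamma_qw\|\le1.2\|b_qw\|$. For unit vectors $v,w$, it follows that
\[
|v^\top(D^2-I)w|\le2.4\,\ell\|D\|\sum_q\|b_qv\|\,\|b_qw\|+2n\cdot\frac\ell n\|D\| .
\]
The sum is at most $4$ by Cauchy--Schwarz and \eqref{eq:norms}. Thus
\begin{equation}\label{eq:near}
\|D^2-I\|\le11.6\,\ell\|D\|=0.58\,\|D\| .
\end{equation}

\emph{Step 5: its norm.} The antisymmetric matrix $D-D^\top$ is supported on open
edges. On such an edge its $(c,c^p)$ entry has absolute value
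\[
|\beta_p(c)-\beta_p(c^p)|\le|b_p(c)-b_p(c^p)|\le2.4\,\ell\,b_p(c)^2 .
\]
All absolute row and column sums are at most $9.6\,\ell$, so
$\|D-D^\top\|\le0.48$. Hence
\[
\|D\|^2=\|DD^\top\|\le\|D^2\|+0.48\|D\|\le1+1.06\|D\|,
\]
which forces $\|D\|<1.7$. Now \eqref{eq:near} gives $\|D^2-I\|<1$. So $D$ is
invertible, contradicting Step 3.
\end{proof}

Appendix A shows how Spencer's theorem follows from Lemma~\ref{lem:lattice}.

\begin{theorem}\label{thm:upper}
Under Assumption 1, for every integer $k\ge1$ there is an $\epsilon$-Nash
equilibrium in which all coin biases are multiples of $1/k$, where
\[
\epsilon=\frac{62\,(m-1)\sqrt d}{(1-\gamma)^2}\cdot\frac{\lambda\sqrt N}{k}.
\]
It has at most $(k+1)^d$ types. Consequently, for fixed $\cS$, $m$ and $\gamma$
and every $\epsilon>0$, there is an $\epsilon$-Nash equilibrium with
$O((1+\lambda\sqrt N/\epsilon)^d)$ types.
\end{theorem}

\begin{proof}
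Change one coin by $1/k$. The action law of its owner changes by at most $1/k$ in
total variation. Fix an agent $j$, and let $\Delta v$ and $\Delta Q$ be the largest
absolute changes in $v^j$ and $Q^j$.

Suppose that $j$ is not the owner. The expression inside the expectation defining
$Q^j$ varies by at most $\lambda$ with the owner's action. So
$\Delta v\le\Delta Q\le\lambda/k+\gamma\Delta v$, and
$\Delta Q\le\lambda/(k(1-\gamma))$.

Suppose that $j$ is the owner. Then $\Delta v\le1/k+\gamma\Delta v$. The transition
laws following two actions $l,l'$ of agent $j$ are within $\lambda$ in total
variation. So $Q^j(s,l)-Q^j(s,l')$ changes by at most
$2\lambda\Delta v\le2\lambda/(k(1-\gamma))$.

In both cases the functions \eqref{eq:G} of agent $j$ change by at most
$\ell=2\lambda/(k(1-\gamma))$. Lemma~\ref{lem:lattice} gives a
$31\ell\sqrt{dN}$-stable point of $\{0,1/k,\dots,1\}^{dN}$, and
Lemma~\ref{lem:stable} completes the proof.
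\end{proof}

Taking $k=1$, $|\cS|=1$ and $\gamma=0$ gives the following.

\begin{corollary}\label{cor:pure}
Every normal form game with $N$ agents and $m$ actions, in which no agent can
change another's payoff by more than $\lambda$, has a pure $\epsilon$-Nash
equilibrium with $\epsilon=62(m-1)^{3/2}\lambda\sqrt N$.
\end{corollary}

For fixed $m$, this matches the lower bound of \cite{as} up to a constant.

\subsection{Number of Types Needed}

The types in Theorem~\ref{thm:upper} come from a fixed grid. We now show that
choosing them freely, for example by clustering, saves at most a constant factor
in the worst case. The construction adapts the Gale--Berlekamp game used in
\cite{as}.

\begin{theorem}\label{thm:lower}
For every $\cS$ and $m\ge2$ there is $c>0$ with the following property. For all
$N$, $\gamma$ and $0<\lambda\le\min\{\epsilon,N^{-1/2}\}$, there is a game
satisfying Assumption 1 in which every stationary $\epsilon$-Nash equilibrium has
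at least $c\min\{N,(\lambda\sqrt N/\epsilon)^d\}$ types.
\end{theorem}

\begin{proof}
Here $|\cdot|$ is the Euclidean norm, and $c,C$ denote positive constants
depending only on $|\cS|$ and $m$. We may assume that $N\ge64$ and that $\epsilon$
is below a small constant, since otherwise the bound can be made less than one.

Let $p=\lfloor N/64\rfloor$ and $q=N-p$. There is $H\in\{\pm1\}^{q\times p}$ with
\begin{equation}\label{eq:kashin}
\|Hz\|_1\ge q|z|/3\qquad\text{for all }z\in\R^p .
\end{equation}
Indeed, for random signs and $|z|=1$, Khintchine's inequality gives
$\E\|Hz\|_1\ge q/\sqrt2$. Symmetrization and contraction \cite{lt} give
$\E\sup_{|z|=1}(\E\|Hz\|_1-\|Hz\|_1)\le2\sqrt{pq}\le2q/\sqrt{63}$.

Let $J=\left(\begin{smallmatrix}0&-H^\top\\H&0\end{smallmatrix}\right)$ and
$F(y)=y/\sqrt{1+|y|^2}$ for $y\in\R^m$. Give each agent a target policy $\alpha^j$
with all probabilities at least $1/(2m)$. Make every state absorbing. For a small
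constant $\tau\in(0,1]$, set
\[
Z^j=\tau\lambda\sum_iJ_{ji}\big(e_{a^i}-\alpha^i(s)\big),\qquad
r^j(s,\mathbf a)=\tfrac12\big(1+F(Z^j)_{a^j}\big),
\]
where $e_a$ is the one hot vector of $a$. Since $F$ is $1$-Lipschitz and $|F|<1$,
the rewards lie in $[0,1]$ and Assumption 1 holds. Note that $Z^j$ does not depend
on $a^j$.

Fix an $\epsilon$-Nash equilibrium $\pi$ and a state $s$. Let
$z^j=\pi^j(s)-\alpha^j(s)$ and $\mu^j=\E Z^j=\tau\lambda\sum_iJ_{ji}z^i$. Let $\xi$
be a centred Gaussian vector with the covariance of $Z^j$, so that
$\E|\xi|^2\le\tau^2$. The third derivatives of $F$ are bounded. Replacing the
summands of $Z^j$ by Gaussians one at a time (Lindeberg's method) gives
\[
|\E F(Z^j)-\E F(\mu^j+\xi)|\le CN\lambda^3\le C\epsilon .
\]
The map $\mu\mapsto\E F(\mu+\xi)-F(\mu)$ vanishes at $0$ because $F$ is odd. This
map and its derivative are bounded by $C\tau$. Hence
\begin{equation}\label{eq:lin}
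|\E F(Z^j)-F(\mu^j)|\le C\tau|F(\mu^j)|+C\epsilon .
\end{equation}

The coordinates of $F(\mu^j)$ sum to zero, so
$\max_aF(\mu^j)_a-\langle\alpha^j(s),F(\mu^j)\rangle\ge c|F(\mu^j)|$. Choose $\tau$
small. The equilibrium condition and \eqref{eq:lin} then give
\[
\langle z^j,F(\mu^j)\rangle\ge c|F(\mu^j)|-C\epsilon .
\]
If $|F(\mu^j)|\ge2C\epsilon/c$, this yields
$\langle z^j,\mu^j\rangle\ge c|\mu^j|/2$, since $F(\mu^j)$ is a positive multiple
of $\mu^j$. Otherwise $|\mu^j|=O(\epsilon)$, since $\epsilon$ is small. In both
cases, with new constants, $\langle z^j,\mu^j\rangle\ge c|\mu^j|-C\epsilon$. The
left sides sum to zero because $J$ is antisymmetric. Thus
$\sum_j|\mu^j|\le CN\epsilon$. Applying \eqref{eq:kashin} for each action and
state, we obtain
\begin{equation}\label{eq:pin}
\frac1p\sum_{j\le p}|\pi^j-\alpha^j|^2\le R^2,\qquad
R=\frac{C\epsilon}{\lambda\sqrt N}.
\end{equation}

The constant does not depend on the targets, which we now choose. The admissible
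targets form a $d$-dimensional convex body. It contains $K$ points at mutual
distances greater than $4R$, for some $K$ with $c\min\{N,R^{-d}\}\le K\le p$.
Assign each point as the target of at least $p/(2K)$ of the first $p$ agents. By
\eqref{eq:pin}, at most $p/4$ of these agents are farther than $2R$ from their
targets. So at least $K/2$ of the points have a policy within distance $2R$, and
these policies are distinct.
\end{proof}

\subsection{Types in Arbitrary Games}

We now drop Assumption 1. The tool is a continuous counterpart of
Lemma~\ref{lem:lattice}, which says that approximate solutions carry a slowly
varying probability density.

\begin{lemma}\label{lem:density}
Let $\theta:\R^n\to\R^n$ be such that $\theta(t)-t$ is bounded and each component
$\theta_i$ is $\ell$-Lipschitz for the Euclidean norm. For all $\delta,\zeta>0$
there is a probability density $\rho\in W^{1,1}(\R^n)$ with
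\[
\int_{\{\|\theta\|_\infty>\delta\}}\rho\le\zeta,\qquad
\sum_{i=1}^n\int|\partial_i\rho|\le\frac{\sqrt2\,\pi\,n\,\ell}{\delta}.
\]
\end{lemma}

This is a Euclidean variant of the spectral form of Gromov's cube inequality
\cite{gromov,wxy,hkkz}, and we do not claim its method as new. Appendix B gives a
complete proof. We apply it after a change of variables that makes a typical
coordinate lie exactly on a grid.

\begin{theorem}\label{thm:general}
For every stochastic game as in Section 2, every $\epsilon>0$ and every integer
$k\ge1$, there is an $\epsilon$-Nash equilibrium in which all but at most
\[
\frac{14\,d\,(m-1)}{(1-\gamma)^2\,\epsilon\,k}\,N
\]
agents have all their coin biases in $\{\sin^2(\pi q/2k):q=0,\dots,k\}$.
Consequently, for fixed $\cS$, $m$ and $\gamma$ and all $\epsilon,\eta\in(0,1)$,
there is an $\epsilon$-Nash equilibrium in which $O((\epsilon\eta)^{-d})$ types,
independent of the game, contain all but $\eta N$ agents.
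\end{theorem}

\begin{proof}
Write $x_i=\sin^2\phi_i$ with $\phi_i\in[0,\pi/2]$. The joint laws of the coins at
$\phi$ and $\phi'$ have Hellinger affinity $\prod_i\cos(\phi_i-\phi'_i)$. Their
total variation distance is therefore at most
\[
\Big(1-\prod_i\cos^2(\phi_i-\phi_i')\Big)^{1/2}\le\|\phi-\phi'\|_2 .
\]
By the Bellman equation, $v^j$ and $Q^j$ change by at most
$\|\phi-\phi'\|_2/(1-\gamma)$. So each $G_i$ is $2/(1-\gamma)$-Lipschitz in $\phi$.

Fix $w\in(0,1)$. Define a staircase $f$ by $f=0$ on $(-\infty,0]$, $f=k$ on
$[k,\infty)$, and $f(t)=q+\min\{(t-q)/w,1\}$ on $[q,q+1]$ for $q=0,\dots,k-1$. Let
$\kappa(t)=\min\{t,0\}+\max\{t-k,0\}$. For $t\in\R^n$, put
\[
x_i(t)=\sin^2\frac{\pi f(t_i)}{2k},\qquad
\theta_i(t)=\kappa(t_i)-G_i(x(t)).
\]
Lemma~\ref{lem:density} applies with $\ell=1+\pi/((1-\gamma)kw)$. Take
$\delta=(1-\gamma)\epsilon/(m-1)$. If $x_i(t)<1$ then $\kappa(t_i)\le0$, and if
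$x_i(t)>0$ then $\kappa(t_i)\ge0$. So $x(t)$ is $\delta$-stable whenever
$\|\theta(t)\|_\infty\le\delta$.

Draw $t$ from the density $\rho$ of Lemma~\ref{lem:density}, and let $\rho_i$ be
the marginal density of $t_i$. Coin $i$ is off the grid only if $t_i\in(q,q+w)$
for an integer $q$. Since
$\sup_{[q,q+1]}\rho_i\le\int_q^{q+1}(\rho_i+|\rho_i'|)$, this event has probability
at most $w(1+\int|\partial_i\rho|)$. Conditional on
$\|\theta(t)\|_\infty\le\delta$, the expected number of coins off the grid is thus
at most
\[
\frac{nw}{1-\zeta}\Big(1+\frac{\sqrt2\,\pi\ell}{\delta}\Big)
\ \longrightarrow\ \frac{\sqrt2\,\pi^2n}{(1-\gamma)k\delta}
\qquad\text{as }w,\zeta\to0 .
\]
As $\sqrt2\,\pi^2<14$, some $\delta$-stable profile has at most
$14n/((1-\gamma)k\delta)$ coins off the grid. Each exceptional agent owns one of
them. Substituting $n=dN$ and using Lemma~\ref{lem:stable} proves the theorem.
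\end{proof}

\section{Implementation}

The approximation $Q^j(s,\mathbf a)\approx Q^j(s,a^j,\bar a^j_1,\dots,\bar a^j_M)$
of \cite{mtmf} replaces each other agent's action by the mean action of its type.
In the equilibrium of Theorem~\ref{thm:upper} with $k=1$, every type plays
deterministically, so this replacement changes nothing. Hence, when $\lambda\sqrt N$
is at most a small constant times $\epsilon$, there is an $\epsilon$-Nash
equilibrium with at most $m^{|\cS|}$ types at which the replacement is exact for
every agent $j$ and every action $a^j$.

In Theorem~\ref{thm:upper}, the menu of types is known in advance and only the
assignment of agents to types is unknown. It can be found by testing the
$(k+1)^{dN}$ assignments for stability. For fixed $d$ and $k$, this takes time
polynomial in the size of the explicit reward and transition tables, which is
itself exponential in $N$. Our proofs give no faster method. Query lower bounds
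and PPAD-hardness are known for Lipschitz games in some parameter ranges
\cite{gk1,gk2}.

\section{Conclusion}

For weakly coupled games with fixed states, actions and discount factor, the
worst case number of types in an $\epsilon$-Nash equilibrium is of order
$\min\{N,(1+\lambda\sqrt N/\epsilon)^d\}$ whenever
$\lambda\le\min\{\epsilon,N^{-1/2}\}$. In arbitrary games, boundedly many types
cover all but any fixed fraction of the agents. Neither conclusion requires the
members of a type to have similar goals.

The results concern existence, and we do not prove that multi type mean field
$Q$-learning converges to these equilibria. The dependence on $m$ in
Corollary~\ref{cor:pure} is polynomial, so the bound of \cite{as} remains better
for large action sets. It would be interesting to reach $O(\lambda\sqrt{N\log m})$,
to find the optimal dependence on $\eta$ in Theorem~\ref{thm:general}, and to
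replace $N$ by the neighbourhood size when agents interact on a graph.

\section*{Appendix A: Illustrative Example}

We recover Spencer's theorem \cite{spencer}, with a worse constant, from
Lemma~\ref{lem:lattice}. Let $B\in[-1,1]^{n\times n}$, let $T=31\sqrt{2n}$, and fix
an integer $L>\max\{2T,n^2+n\}$. For $x\in\{0,1\}^n$ and $y\in\{-L,\dots,L\}^n$,
write $z=B(x-\frac12\mathbf 1)$. Assign the function $-(B^\top y)_i$ to the
coordinate $x_i$, and the function $z_l-\max\{-2T,\min\{y_l,2T\}\}$ to the
coordinate $y_l$. Lemma~\ref{lem:lattice} applies in dimension $2n$ with $\ell=1$.

At its solution, $(x_i-\frac12)(B^\top y)_i\le T/2$ for each $i$, so
$\langle y,z\rangle\le nT/2$. If $|y_l|\ge2T$, then $y_lz_l\ge T|y_l|$. Otherwise
$y_lz_l\ge-Tn$, because $|z_l|\le n/2$. It follows that $|y_l|<L$ for all $l$. Both
inequalities of the lemma therefore hold at each $y_l$, and
$\|z\|_\infty\le3T=O(\sqrt n)$.

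\section*{Appendix B: Proof of Lemma \ref{lem:density}}

We use Witten's deformed Dirac operator \cite{witten}, with a tangent potential as
in \cite{wxy,hkkz}.

\begin{proof}
Let $\omega=\pi/(2\delta)$ and take $\delta'<\delta$ close to $\delta$. Define
$\chi(y)=2\ell\omega\tan(\omega y)$ for $|y|\le\delta'$, and extend $\chi$
continuously with slope $1$ outside this interval. If $\chi(\delta')^2\ge2\ell$,
then
\begin{equation}\label{eq:riccati}
\ell\chi'\le\tfrac12\chi^2+2\ell^2\omega^2
\end{equation}
away from $\pm\delta'$. Put $W_j(t)=\chi(\theta_j(t))$. Then $W_j$ is Lipschitz and
$W_j(t)-t_j$ is bounded. By the chain rule and \eqref{eq:riccati},
$|\nabla W_j|\le\frac12W_j^2+2\ell^2\omega^2$ almost everywhere.

Let $\Lambda$ be the exterior algebra of $\R^n$. Let $c_j^*$ be exterior
multiplication by the $j$th basis vector, and $c_j$ its adjoint. The $2n$
operators $E_j=c_j^*-c_j$ and $F_j=c_j^*+c_j$ anticommute pairwise, and satisfy
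$E_j^2=-I$ and $F_j^2=I$. On the space
$\mathcal H=\{\Psi\in H^1(\R^n;\Lambda):|t|\Psi\in L^2\}$, consider
\[
\mathcal D_0=\sum_j(E_j\partial_j+t_jF_j),\qquad
\mathcal D=\sum_j(E_j\partial_j+W_jF_j).
\]
Both exchange forms of even and odd degree. The operator $\mathcal D_0$ is
self-adjoint, and
\[
\mathcal D_0^2=(-\Delta+|t|^2-n)+2\sum_jc_j^*c_j
\]
is a harmonic oscillator. It has discrete spectrum, and its kernel is spanned by
the $0$-form $e^{-|t|^2/2}$. So $\mathcal D_0$, from the even part of $\mathcal H$
to the odd part of $L^2$, is Fredholm of index $1$. The difference
$\mathcal D-\mathcal D_0$ is bounded on $L^2$, and $\mathcal H$ embeds compactly in
$L^2$. Hence $\mathcal D$ also has index $1$. In particular, there is
$\Psi\in\mathcal H$ with $\mathcal D\Psi=0$ and $\|\Psi\|_{L^2}=1$.

Anticommutation and integration by parts give
\[
0=\|\mathcal D\Psi\|^2=\|\nabla\Psi\|^2+\sum_j\int W_j^2|\Psi|^2
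 +\sum_j\int\Big\langle\Psi,\Big(\sum_i\partial_iW_j\,E_i\Big)F_j\Psi\Big\rangle .
\]
The second equality holds for smooth compactly supported forms, and extends to
$\mathcal H$ by density. The operator $\sum_i\partial_iW_jE_i$ has norm
$|\nabla W_j|$ at each point. Therefore
\begin{equation}\label{eq:energy}
\|\nabla\Psi\|^2+\frac12\sum_j\int W_j^2|\Psi|^2\le2n\ell^2\omega^2 .
\end{equation}

Take $\rho=|\Psi|^2$. By Cauchy--Schwarz and \eqref{eq:energy},
\[
\sum_i\int|\partial_i\rho|\le2\sqrt n\,\|\nabla\Psi\|
\le2\sqrt2\,n\ell\omega=\frac{\sqrt2\,\pi n\ell}{\delta}.
\]
Where $\|\theta\|_\infty>\delta$, some $|W_j|$ is at least $\chi(\delta')$. By
\eqref{eq:energy}, this set has $\rho$-measure at most
$4n\ell^2\omega^2/\chi(\delta')^2$. This is below $\zeta$ once $\delta'$ is close
enough to $\delta$.
\end{proof}

\end{document}
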